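\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\let\vec\mathbf
\newcommand{\sR}{\mathsf{R}}

\title{\LARGE \bf A Sharp Prediction-Accuracy Threshold for Safe Navigation in Large Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction tells a robot how large the errors of its motion predictor are. It does not say whether errors of that size leave any safe way to move, and the safety guarantees of conformal controllers typically assume that they do. We determine how accurate a predictor must be for safe navigation among many obstacles that may be faster than the robot and may react to it. Let $N$ be the prediction horizon and $\sR_i$ the error bound $i$ steps ahead. With perfect predictions, the largest crowd that can always be evaded has order $N$. We prove a sharp transition at the error growth $i/\sqrt{\log i}$. If $\sR_i$ grows more slowly, an explicit polynomial-time controller follows a reference path and avoids $N^{1-o(1)}$ obstacles forever. If it grows faster, $N^{o(1)}$ obstacles defeat every controller. For errors $\sR_i=\delta i$ and long horizons, the controller handles $\exp(\Omega(\delta^{-2}))$ obstacles, and this exponent is optimal up to a factor $\log\log N$. By comparison, $O(1/\delta)$ obstacles can make conformal model predictive control infeasible. Our guarantee needs no feasibility assumption: while the local crowd is within capacity, the robot can collide only with an obstacle whose own prediction violated the error bound.
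\end{abstract}

\section{Introduction}

A robot moving among pedestrians relies on predictions of their motion. Conformal prediction (CP) attaches a calibrated error radius to each prediction step, and model predictive control (MPC) can then plan around the inflated predictions~\cite{lindemann,dixit}. Shin, Lee and Yang~\cite{shin} observed that many of the errors counted in this way cannot affect the robot. Their egocentric method calibrates only the errors that reduce the clearance of a candidate state, which enlarges the feasible set.

The safety theorems in~\cite{lindemann,dixit,shin} all assume that the MPC problem is feasible at every step. In crowds this assumption often fails. The egocentric controller of~\cite{shin} is infeasible at 18\% to 74\% of the steps in its five test scenarios, and in the densest one the robot is temporarily surrounded. This is an instance of the freezing robot problem~\cite{trautman}. Later feasibility can be derived from initial feasibility over a finite mission~\cite{stamouli}, and recent controllers add fallback maneuvers~\cite{guo,hu}. These results leave the underlying question open: \emph{given the calibrated errors of a predictor, how large a crowd can be navigated safely at all?}

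We answer this question in terms of the \emph{capacity} $m^\star$, the largest number of obstacles that some controller can evade forever when the $i$-step errors are at most $\sR_i$ for $i\le N$. We show that
\[
m^\star=N^{1-o(1)}\ \text{ if }\ \sR_i=o\Bigl(\frac{i}{\sqrt{\log i}}\Bigr),
\qquad
m^\star\le N^{o(1)}\ \text{ if }\ \sR_i=\omega\Bigl(\frac{i}{\sqrt{\log i}}\Bigr).
\]
For $\sR_i=\delta i$, we determine $\log m^\star$ to be of order $\min\{\log N,\delta^{-2}\}$, up to a factor $\log\log N$. For $\sR_i=O(i^\beta)$ with $\beta<1$, the capacity is $\Theta(N)$, as it is for a perfect predictor. Our main controller is always well defined and uses only a prescribed fraction of the robot's speed. Its guarantee is egocentric in the spirit of~\cite{shin}: errors about obstacles that do not reach the robot are irrelevant.

Evasion from many pursuers has been studied on grids~\cite{balister,gillott} and in the plane~\cite{abrahamsen}. In those results the evader is faster than the pursuers and has no predictions. Here the obstacles may have any speed, and predictions are the robot's only advantage. The closest technical precedent is the theory of unpredictable paths~\cite{bpp,hm,hoffman}. We borrow from H\"aggstr\"om and Mossel~\cite{hm} the idea of superposing motions on geometric time scales. The speeds of those motions must be summable, a restriction that Hoffman~\cite{hoffman} showed to be sharp for their one-dimensional problem. Summability would limit us to errors of about $i/\log i$. To reach the true threshold, we make most maneuvers orthogonal to the accumulated velocity, so that their speeds add in squares, as in Nash's construction of isometric embeddings~\cite{nash}. Such maneuvers alone cannot avoid every obstacle. The main new ingredient is a feedback rule that pays for the remaining ones. We also use the method of conditional expectations~\cite{es} and, for the converse, an elementary form of Dorronsoro's square-function estimate~\cite{dorronsoro}. Everything we need is proved below.

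Section~\ref{sec:setup} states the problem, and Section~\ref{sec:mpc} examines conformal MPC in large crowds. Section~\ref{sec:controller} constructs the controller and proves its safety. Section~\ref{sec:threshold} proves the converse and derives the threshold.

\section{The Setup}\label{sec:setup}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\vec e^\perp$ for the rotation of $\vec e\in\mathbb R^2$ by $90^\circ$, and $[x]_+=\max\{x,0\}$. Logarithms are natural unless indicated, and a dot denotes a time derivative. The smooth step $\chi$ equals $3\theta^2-2\theta^3$ for $\theta\in[0,1]$, equals $0$ for $\theta<0$, and equals $1$ for $\theta>1$. Its derivative $\chi'$ is $6$-Lipschitz, takes values in $[0,3/2]$, and is at least $1$ on $[1/4,3/4]$.

\subsection{Navigation with Imperfect Predictions}

The robot follows $\vec x_{t+1}=\vec x_t+\vec u_t$ in $\mathbb R^2$, with $\|\vec u_t\|\le1$. Each obstacle $o$ in a finite set $\mathcal O$ has position $\vec y^o_t$. A \emph{collision} with $o$ occurs at time $t$ if $\|\vec x_t-\vec y^o_t\|<r$. We assume that time is sampled finely enough that $r\ge2$.

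At each time $t\ge0$, before choosing $\vec u_t$, the robot receives predictions $\vec y^o_{t+i|t}$ for $1\le i\le N$, where $N\ge2$. Positions and predictions are arbitrary and may depend on the robot's past motion. We impose no stochastic model and no speed limit on the obstacles.

An \emph{error profile} is a nondecreasing sequence $\sR=(\sR_i)_{i\ge1}$ of positive numbers. The predictions \emph{respect} $\sR$ if $\|\vec y^o_{t+i|t}-\vec y^o_{t+i}\|\le\sR_i$ for all $o$, $t$ and $i\le N$. The \emph{capacity} $m^\star(N,\sR)$ is the largest $m$ for which some controller avoids all collisions at times $t\ge N$ whenever $|\mathcal O|\le m$ and the predictions respect $\sR$. The first $N$ steps are excluded because the robot has no advance notice of its initial surroundings.

\section{Conformal MPC in Large Crowds}\label{sec:mpc}

\subsection{Brief Review of the Safety Constraints}

Given calibrated radii $\sR_i$, the controllers of~\cite{lindemann,dixit} look for a plan with $\vec x_{t|t}=\vec x_t$ and
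\begin{equation}\label{eq:mpc}
\|\vec x_{t+i|t}-\vec y^o_{t+i|t}\|\ge r+\sR_i,\qquad o\in\mathcal O,\quad 1\le i\le N.
\end{equation}
The method of~\cite{shin} lets the radius depend on the candidate state. In either case, a single open-loop plan must clear all the calibrated uncertainty, although the predictions will improve before the robot gets there.

\subsection{Conservativeness and Unavoidable Collisions}

The next proposition separates the conservativeness of~\eqref{eq:mpc} from a limitation shared by all controllers.

\begin{proposition}\label{prop:rings}
(a) If $\sR_i=\delta i$ with $0<\delta\le1$, then $\lceil2\pi/\delta\rceil$ stationary obstacles at distance $\delta N$ from the robot can make~\eqref{eq:mpc} infeasible.

(b) For every profile, $m^\star(N,\sR)\le13N/r$.
\end{proposition}

\begin{proof}
(a) Space the obstacles equally on the circle of radius $\rho=\delta N$ about $\vec x_t$, and predict them exactly. Every point of the circle is within $\delta\rho/2$ of an obstacle. If a plan first leaves the disc at step $i$, then $i\ge\rho$, and the plan is within $1+\delta\rho/2<r+\delta i$ of an obstacle. Adjacent obstacles subtend less than $60^\circ$, so a plan that stays in the disc ends within $\rho<r+\delta N$ of one.

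(b) At time $t$, space $\lceil13N/r\rceil$ obstacles equally on the circle of radius $[2N-t]_+$ about $\vec x_0$, and predict them exactly. The quantity $\|\vec x_t-\vec x_0\|+t-2N$ is at most $-2$ at $t=N-1$, is nonnegative at $t=2N$, and increases by at most $2$ per step. It therefore lies in $[-1,1]$ at some time $t\in[N,2N]$. The nearest obstacle is then closer than $1+r/2\le r$.
\end{proof}

\section{Multiscale Control for Safe Navigation}\label{sec:controller}

Fix a speed reserve $\sigma\in(0,1]$ and a known reference path $\bar{\vec x}_t$ with $\bar{\vec x}_0=\vec x_0$ and speed at most $1-\sigma$. The controller adds an offset of speed at most $\sigma$ to this path. It treats each pair $(o,\tau)$ of an obstacle and a future time as a separate \emph{threat}. Coarse components of the offset are chosen early from long-range predictions and eliminate most threats. Finer components are chosen later from better predictions and eliminate the rest.

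\subsection{Scales and Invariants}

Let $\eta\in(0,1)$ and $K\coloneqq\lceil10^{8/\eta}\rceil$. Throughout this section, $N$ is sufficiently large in terms of $\eta$, and the number $\delta$ and the integer $m$ satisfy
\begin{equation}\label{eq:regime}
0<\delta\le\frac{\sigma}{432K^2\sqrt{\log N}},\qquad 1\le m\le(\sigma/r)^2N^{1-\eta}.
\end{equation}
For the construction, we multiply all lengths by $3/\sigma$. The offset may then have speed $3$, while $r$ and $\delta$ become $r_*=3r/\sigma$ and $\delta_*=3\delta/\sigma$. Define
\[
a\coloneqq\frac1{24K\sqrt{\log N}},\qquad
\ell_j\coloneqq\lceil2r_*/a\rceil K^j,\qquad
\rho_j\coloneqq a\ell_j,\qquad
Q_j\coloneqq\frac12\Bigl(\frac{K^2}{10^4}\Bigr)^j.
\]
These are a small speed and the time scale, length scale and threat quota of level $j$. Let $J$ be the largest integer with $6\ell_J\le N$. Since $\ell_0\le216K(r/\sigma)\sqrt{\log N}$ and $r/\sigma\le\sqrt N$, we have $1\le J\le\log N$. It follows that
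\begin{equation}\label{eq:small}
Ka\le\frac1{24},\qquad a^2J\le\frac1{576K^2},\qquad
2r_*+6\delta_*\ell_j\le2\rho_{j-1}\quad(j\ge1).
\end{equation}
Using $K/10^4\ge K^{1-\eta/2}$ and $K^J>N/(6K\ell_0)$, we also obtain
\begin{equation}\label{eq:top}
\frac{Q_J}{\ell_J}=\frac{(K/10^4)^J}{2\ell_0}\ge\frac{N^{1-\eta/2}}{12K\ell_0^2}\ge m.
\end{equation}

Level $j$ divides the real time axis into \emph{blocks} $I_k=[k\ell_j,(k+1)\ell_j)$, $k\in\mathbb Z$. For an integer $\tau\ge N$, it locates the threat $(o,\tau)$ at
\[
\vec z_j(o,\tau)\coloneqq\frac3\sigma\bigl(\vec y^o_{\tau|\tau-6\ell_j}-\bar{\vec x}_\tau\bigr).
\]
The data of level $j$ consist of a set $\mathcal A_j$ of remaining threats and three functions of real time. These are the offset $\vec X_j$, an auxiliary velocity $\vec v_j$, and a bound $\Lambda_j$ on the local load of threats.

At the top level, we take $\vec X_J\equiv0$, $\vec v_J\equiv(1,0)$ and $\Lambda_J\equiv3$. For each $\tau\ge N$, the set $\mathcal A_J$ contains the $m$ threats $(o,\tau)$ with the smallest $\|\vec z_J(o,\tau)\|$, or all of them if there are fewer.

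Let $q_k$ be the number of threats of $\mathcal A_j$ with $\tau\in I_k$, divided by $Q_j$. We maintain four invariants:
\begin{enumerate}
\item[(I1)] $q_k\le1$, and $q_{k-1}+q_k+q_{k+1}\le\Lambda_j\le K$ on $I_k$, for all $k$.
\item[(I2)] $\vec v_j$ is $(2Ka/\ell_j)$-Lipschitz.
\item[(I3)] $\bigl|\|\vec v_j\|-1\bigr|+a\Lambda_j\le3/8+18a^2(J-j)$.
\item[(I4)] $\vec X_j$ is Lipschitz, and $\|\dot{\vec X}_j-(\vec v_j-\vec v_J)\|\le24Ka^2(J-j)$ almost everywhere.
\end{enumerate}
They hold at level $J$ by~\eqref{eq:top}. By~\eqref{eq:small}, invariant (I3) implies $1/2\le\|\vec v_j\|\le3/2$, and (I4) then gives
\begin{equation}\label{eq:speed}
\|\dot{\vec X}_j\|\le3.
\end{equation}

\subsection{Refinement of the Offset}

Each refinement selects interpolation values from the grid $\mathcal G\coloneqq\{k/K:-K\le k\le K\}$. The following lemma makes these selections with one block of lookahead.

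\begin{lemma}\label{lem:select}
Let $f_k:\mathcal G^2\to[0,\infty)$ have mean $\bar f_k$, with $f_k\equiv0$ for $k<0$. One can choose $U_k\in\mathcal G$, depending only on $(f_l)_{l\le k}$, so that $f_k(U_k,U_{k+1})\le4\bar f_k$ for all $k$. Moreover, $U_k=0$ if all $f_l$ with $l\le k$ vanish.
\end{lemma}

\begin{proof}
Let $g_k(U)$ be the mean of $f_k(U,\cdot)$, and set $U_k=0$ for $k<0$. A nonnegative function exceeds twice its mean on fewer than half of its arguments. Given $U_k$, some $U_{k+1}$ therefore satisfies both $f_k(U_k,U_{k+1})\le2g_k(U_k)$ and $g_{k+1}(U_{k+1})\le2\bar f_{k+1}$. Choose such a value, preferring $0$.
\end{proof}

We also need an elementary estimate. Let $U,U'$ be independent and uniform on $\mathcal G$, let $\theta\in[0,1]$ and $\rho>0$, and let $b,b'\ge\beta$ with $0<\beta\le1$. For any interval $E$ of length $12\rho/K$,
\begin{equation}\label{eq:anti}
\mathbb P\bigl[\rho\bigl((1-\theta)bU+\theta b'U'\bigr)\in E\bigr]\le\frac{24/\beta+1}{2K+1}\le\frac{25}{2K\beta}.
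\end{equation}
Indeed, one of the two summands takes $2K+1$ values spaced at least $\rho\beta/(2K)$ apart, and we may condition on the other.

Suppose that the invariants hold at level $j\ge1$. We drop the index $j$ and use a prime for level $j-1$. Thus $\ell'=\ell/K$, $\rho'=\rho/K$ and $Q'=10^4Q/K^2$. Put $\vec e\coloneqq\vec v/\|\vec v\|$, and let $\varsigma$ be $4(\|\vec v\|-1)$ clipped to $[-1,1]$. For $t\in I_k$, write $\theta(t)\coloneqq\chi(t/\ell-k)$. The refined offset and auxiliary velocity are
\begin{equation}\label{eq:update}
\vec X'\coloneqq\vec X+\xi\,\vec e^\perp+(\zeta+\varsigma D)\,\vec e,\qquad
\vec v'\coloneqq\vec v+\dot\xi\,\vec e^\perp+(\dot\zeta+\varsigma\dot D)\,\vec e.
\end{equation}
We construct the scalar functions $\xi$, $D$ and $\zeta$ in this order.

\medskip\noindent\textbf{Step 1: Lateral maneuver.}
On $I_k$, let $\xi\coloneqq\rho\bigl((1-\theta)U_k+\theta U_{k+1}\bigr)$ with $U_k\in\mathcal G$. Let $\mathcal B_k$ contain the threats $(o,\tau)\in\mathcal A$ with $\tau\in I_k$ and
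\[
\bigl|\langle\vec z(o,\tau)-\vec X(\tau),\vec e^\perp(\tau)\rangle-\xi(\tau)\bigr|\le6\rho'.
\]
Choose the $U_k$ by Lemma~\ref{lem:select} with $f_k=|\mathcal B_k|$. Set $\mathcal B\coloneqq\bigcup_k\mathcal B_k$ and $w_k\coloneqq|\mathcal B_k|/(KQ')$.

\medskip\noindent\textbf{Step 2: Speed correction.}
Define
\begin{align*}
\Lambda'(t)&\coloneqq\frac1{Q'}\sum_{(o,\tau)\in\mathcal B}\chi'\Bigl(\frac12+\frac{t-\tau}{8\ell'}\Bigr),\\
D(t)&\coloneqq\frac{8\rho'}{Q'}\sum_k\sum_{(o,\tau)\in\mathcal B_k}\Bigl[\chi\Bigl(\frac t\ell-k\Bigr)-\chi\Bigl(\frac12+\frac{t-\tau}{8\ell'}\Bigr)\Bigr].
\end{align*}
For $t\in I_k$, only $\mathcal B_{k-1}$, $\mathcal B_k$ and $\mathcal B_{k+1}$ contribute to these sums, and
\begin{equation}\label{eq:Ddot}
\dot D(t)=8aw_k\,\chi'(t/\ell-k)-a\Lambda'(t).
\end{equation}
The second term moves $\|\vec v\|$ toward $1$ at the times where threats remain, which creates room for later maneuvers there. The first term spreads the cost of doing so over the whole block.

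\medskip\noindent\textbf{Step 3: Longitudinal maneuver.}
Let $b_k\coloneqq50(w_{k-1}+w_k)$. On $I_k$, let $\zeta\coloneqq\rho\bigl((1-\theta)b_kV_k+\theta b_{k+1}V_{k+1}\bigr)$ with $V_k\in\mathcal G$. Let $\mathcal C_k$ contain the threats of $\mathcal B_k$ with
\[
\bigl|\langle\vec z(o,\tau)-\vec X(\tau),\vec e(\tau)\rangle-\varsigma(\tau)D(\tau)-\zeta(\tau)\bigr|\le6\rho'.
\]
Choose the $V_k$ by Lemma~\ref{lem:select} with $f_k=|\mathcal C_k|$, and set $\mathcal A'\coloneqq\bigcup_k\mathcal C_k$.

\medskip
The tests in Steps 1 and 3 examine the two orthogonal components of $\vec z-\vec X'$. Consequently,
\begin{equation}\label{eq:survive}
(o,\tau)\in\mathcal A\ \text{ and }\ \|\vec z(o,\tau)-\vec X'(\tau)\|\le6\rho'
\quad\Longrightarrow\quad(o,\tau)\in\mathcal A'.
\end{equation}

\begin{proposition}\label{prop:threats}
The refined data satisfy (I1), and $\|\vec X'-\vec X\|\le|\xi|+|\zeta|+|D|\le2\rho$.
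\end{proposition}

\begin{proof}
Lemma~\ref{lem:select} and~\eqref{eq:anti} with $\beta=1$ give $|\mathcal B_k|\le50q_kQ/K$. Hence $w_k\le q_k/200$ and $b_k\le1/2$. By (I1), on $I_k$ we have
\begin{equation}\label{eq:W}
W_k\coloneqq w_{k-1}+w_k+w_{k+1}\le\frac{\min\{\Lambda,3\}}{200}.
\end{equation}
If $w_k=0$, then $\mathcal C_k$ is empty. Otherwise, the lemma and~\eqref{eq:anti} with $\beta=50w_k$ give $|\mathcal C_k|\le|\mathcal B_k|/(Kw_k)=Q'$. Every fine block lies in one coarse block, so it contains at most $Q'$ threats of $\mathcal A'$.

If $\tau$ lies in the fine block of $t$ or in an adjacent one, then $|t-\tau|\le2\ell'$. Each such threat of $\mathcal A'\subseteq\mathcal B$ contributes at least $1/Q'$ to $\Lambda'(t)$. Also, $\Lambda'\le\frac32KW_k\le K$ on $I_k$. This proves (I1). Finally, $|\xi|\le\rho$, $|\zeta|\le\rho/2$, and $|D|\le8\rho W_k\le\rho/8$.
\end{proof}

Each level can change the velocity by an amount of order $a$, and the sum of these changes may be of order $\sqrt{\log N}$. The next proposition shows that the velocity nevertheless stays bounded at every time.

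\begin{proposition}\label{prop:speed}
The refined data satisfy (I2), (I3) and (I4).
\end{proposition}

\begin{proof}
The functions $\xi$, $\zeta$ and $D$ have Lipschitz derivatives. Their definitions and~\eqref{eq:W} give
\[
|\dot\xi|\le3a,\qquad|\dot\zeta|\le\tfrac32a,\qquad|\dot D|\le Ka,
\]
so $\|\vec v'-\vec v\|\le|\dot\xi|+|\dot\zeta|+|\dot D|\le2Ka$. Almost everywhere on $I_k$,
\[
|\ddot\xi|+|\ddot\zeta|+|\ddot D|\le\bigl(12+6+48w_k+\tfrac34K^2W_k\bigr)\frac a\ell\le\frac{K^2a}\ell.
\]
Since $\|\vec v\|\ge1/2$, invariant (I2) implies that $\vec e$, $\vec e^\perp$ and $\varsigma\vec e$ are $(12Ka/\ell)$-Lipschitz. The Lipschitz constant of $\vec v'$ is therefore at most
\[
\frac{2Ka}\ell+\frac{K^2a}\ell+2Ka\cdot\frac{12Ka}\ell\le\frac{2K^2a}\ell=\frac{2Ka}{\ell'},
\]
which is (I2). The difference between $\dot{\vec X}'-\dot{\vec X}$ and $\vec v'-\vec v$ consists of the terms in which $\vec e$, $\vec e^\perp$ or $\varsigma\vec e$ is differentiated. Its norm is at most $2\rho\cdot12Ka/\ell=24Ka^2$, which gives (I4).

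To prove (I3), fix $t\in I_k$ and put $h\coloneqq\|\vec v\|-1$ and $h'\coloneqq\|\vec v'\|-1$. If $|h|<1/4$, then
\[
|h'|+a\Lambda'\le\tfrac14+2Ka+Ka\le\tfrac38.
\]
Suppose that $|h|\ge1/4$, so that $\varsigma$ is the sign of $h$. Let $p\coloneqq\dot\zeta+\varsigma\dot D$, and note that $|p|\le2Ka\le1/12$. By~\eqref{eq:update},
\[
\|\vec v'\|^2=(\|\vec v\|+p)^2+\dot\xi^2.
\]
Since $\|\vec v\|+p\ge1/4$, it follows that $0\le h'-(h+p)\le2\dot\xi^2\le18a^2$. Moreover, $h+p$ has the sign of $h$, so
\[
|h'|\le|h|+\varsigma\dot\zeta+\dot D+18a^2.
\]
We have $|\dot\zeta|\le\frac32a(b_k+b_{k+1})\le150aW_k$, and~\eqref{eq:Ddot} gives $\dot D\le12aW_k-a\Lambda'$. By~\eqref{eq:W},
\[
|h'|+a\Lambda'\le|h|+162aW_k+18a^2\le|h|+a\Lambda+18a^2.
\]
This proves (I3).
\end{proof}

\subsection{The Controller and Its Safety Guarantee}

The controller is summarized in Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
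\caption{Multiscale controller}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: reference path $\bar{\vec x}$ and parameters $N,r,\sigma,\eta,m$;
\FOR{$t=0,1,\dots$}
\STATE Store the predictions issued at time $t$;
\FOR{$j=J,J-1,\dots,1$}
\STATE Extend the data of level $j-1$ up to time $t+1+4\sum_{l=1}^{j-1}\ell_l$ using Steps 1--3;
\ENDFOR
\STATE Move to $\vec x_{t+1}=\bar{\vec x}_{t+1}+(\sigma/3)\vec X_0(t+1)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $t\ge N$, define the score of obstacle $o$ and the predicted local crowd size by
\[
s^o_t\coloneqq\max_{1\le i\le N}\frac{\bigl[\|\vec y^o_{t|t-i}-\vec y^o_t\|-r\bigr]_+}{i},\qquad
n_t\coloneqq\max_{1\le i\le N}\bigl|\{o:\|\vec y^o_{t|t-i}-\bar{\vec x}_t\|\le\sigma N\}\bigr|.
\]

\begin{theorem}\label{thm:safety}
For every $\eta\in(0,1)$ there is $N_0$ such that the following holds whenever $N\ge N_0$ and~\eqref{eq:regime} is satisfied. Algorithm~\ref{alg:main} is causal and, for fixed $\eta$, uses a number of arithmetic operations per step that is polynomial in $N$ and $|\mathcal O|$. For all obstacle motions and all predictions:
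\begin{enumerate}
\item[(a)] $\|\vec x_{t+1}-\vec x_t\|\le1$ and $\|\vec x_t-\bar{\vec x}_t\|\le\sigma N$ for every $t\ge0$;
\item[(b)] if $t\ge N$, $n_t\le m$ and $s^o_t\le\delta$, then the robot does not collide with $o$ at time $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:threats} and~\ref{prop:speed}, the invariants hold at all levels for every sequence of predictions.

We first check causality. Within one refinement, $U_k$ depends only on the input in blocks up to $k$. Thus $\mathcal B_k$ depends on blocks up to $k+1$. The quantities $D|_{I_k}$ and $b_{k+1}$, and hence the function $f_k$ of Step 3, depend on blocks up to $k+2$. Therefore $V_{k+1}$, and with it all refined data on $I_k$, depend on blocks up to $k+3$. In other words, the refined data up to time $t$ need the input only up to time $t+4\ell$.

It follows that $\vec X_0(t)$ uses $\vec z_j(o,\tau)$ only for $\tau\le t+4\sum_{l=1}^j\ell_l\le t+5\ell_j$. That prediction is issued at time $\tau-6\ell_j\le t-1$, as required. Since there are no threats before time $N>5\ell_J$, we also have $\vec X_0(0)=0$. The functions are needed only at integer times, and each application of the rule in Lemma~\ref{lem:select} evaluates at most $2(2K+1)^2$ counts of threats. This gives the complexity bound.

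Proposition~\ref{prop:threats} yields $\|\vec X_0-\vec X_j\|\le3\rho_j$ for every $j$. In particular, $\|\vec X_0\|\le3\rho_J\le3N$. Together with~\eqref{eq:speed}, this proves (a).

For (b), suppose that the robot collides with $o$ at time $t\ge N$, with $n_t\le m$ and $s^o_t\le\delta$. For $1\le j\le J$, the triangle inequality and~\eqref{eq:small} give
\[
\|\vec z_j(o,t)-\vec X_{j-1}(t)\|\le(r_*+6\delta_*\ell_j)+r_*+3\rho_{j-1}\le5\rho_{j-1}.
\]
In particular, $\|\vec z_J(o,t)\|\le5\rho_{J-1}+2\rho_J\le3N$. Since $n_t\le m$, we have $(o,t)\in\mathcal A_J$. Applying~\eqref{eq:survive} at each level gives $(o,t)\in\mathcal A_0$. However, (I1) allows at most $Q_0=1/2$ threats in each block of level $0$, so $\mathcal A_0$ is empty.
\end{proof}

\noindent\textbf{\textit{Remark.}}
Part (b) applies to each time separately. A large error or an overcrowded moment does not affect the guarantee at other times, so the theorem combines directly with calibration. Let $s_t$ be the largest score among the obstacles within $\sigma N+r$ of $\bar{\vec x}_t$. Suppose that a method such as adaptive CP~\cite{gibbs} provides thresholds $\hat\delta_t$ that $s_t$ exceeds with long-run frequency at most $\alpha$. Then the long-run collision frequency is at most $\alpha$ plus the upper frequency of the times with $\hat\delta_t>\delta$ or $n_t>m$. There is no union bound over control inputs, and no optimization problem is assumed feasible. Unlike the score of~\cite{shin}, our score matches each obstacle with its own predictions.

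\section{Sharpness of the Accuracy Threshold}\label{sec:threshold}

A path of bounded speed cannot deviate from linear extrapolation on many time scales at once, except at a small fraction of times. A crowd can exploit this by assigning one obstacle to each possible pattern of deviations.

\begin{theorem}\label{thm:converse}
There is an absolute constant $C$ with the following property. For $0<\delta\le1$ and $N\ge2$, there is a causal strategy for
\[
m\le\exp\bigl(C\delta^{-2}\log(2+\delta^2\log N)\bigr)
\]
obstacles of speed at most $27$, with $i$-step prediction errors at most $\delta i$, under which every robot collides at half or more of the times $1,\dots,T$, for every $T$.
\end{theorem}

\begin{proof}
Let $L\coloneqq\lceil\log_2N\rceil$ and $\kappa\coloneqq\delta/8$, and put $\vec x_t=\vec x_0$ for $t<0$. For $k\ge0$, define
\[
\vec p_k(t)\coloneqq2\vec x_{t-2^k}-\vec x_{t-2^{k+1}},\qquad
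\vec d_k(t)\coloneqq\frac{\vec x_t-\vec p_k(t)}{2^k},\qquad
\vec w_k(t)\coloneqq\frac{\vec x_t-\vec x_{t-2^k}}{2^k}.
\]
Then $\vec d_k(t)=\vec w_k(t)-\vec w_k(t-2^k)$, and $\vec w_{k+1}(t)$ is the average of these two terms. The parallelogram identity gives
\[
\|\vec d_k(t)\|^2=2\|\vec w_k(t)\|^2+2\|\vec w_k(t-2^k)\|^2-4\|\vec w_{k+1}(t)\|^2.
\]
Since $\vec w_k(t)=0$ for $t\le0$, summing over $t$ and telescoping in $k$ yields
\[
\sum_{t=1}^T\sum_{k=0}^L\|\vec d_k(t)\|^2\le4\sum_{t=1}^T\|\vec w_0(t)\|^2\le4T.
\]
Hence at least half of the times $1,\dots,T$ satisfy
\begin{equation}\label{eq:flat}
\sum_{k=0}^L\|\vec d_k(t)\|^2\le8.
\end{equation}

\emph{The obstacles.} We use one obstacle for each sequence $(\vec h_0,\dots,\vec h_L)$ in $(\kappa/4)\mathbb Z^2$ with $\sum_k\|\vec h_k\|^2\le8$. After scaling, these sequences are integer vectors of dimension $n=2(L+1)$ whose squared Euclidean norm, and hence $\ell^1$-norm, is at most $B\coloneqq\lceil8192/\delta^2\rceil$. Their number is at most
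\[
2^B\binom{n+B}B\le\bigl(2e(1+n/B)\bigr)^B,
\]
which gives the stated bound on $m$.

Fix one such sequence. Its guess $\vec G_k(t)\coloneqq\vec p_k(t)+2^k\vec h_k$ for $\vec x_t$ is known at time $t-2^k$ and is $3$-Lipschitz in $t$. For $\lambda\in[0,2^L]$, let $\vec G(t,\lambda)$ equal $\vec G_k(t)$ at $\lambda=2^k$, be affine between consecutive powers of two, and be constant on $[0,1]$. For $1\le k\le L$, set
\[
\lambda_k(t)\coloneqq\min\Bigl\{2^k,\bigl[\kappa^{-1}\|\vec G_k(t)-\vec G_{k-1}(t)\|-2^k\bigr]_+\Bigr\}.
\]
Let $\lambda(t)\coloneqq\max_k\lambda_k(t)$, and place the obstacle at $\vec y_t\coloneqq\vec G(t,\lambda(t))$. This position is known at time $t-1$. Thus the obstacle adopts finer guesses until two successive guesses disagree.

If $2^k>\lambda(t)$, then $\|\vec G_k(t)-\vec G_{k-1}(t)\|<2\kappa2^k$. Therefore
\begin{equation}\label{eq:lip}
\vec G(t,\cdot)\ \text{ is $4\kappa$-Lipschitz on }[\lambda(t),2^L].
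\end{equation}

\emph{Speed.} The function $\lambda(\cdot)$ is $(6/\kappa)$-Lipschitz. If $|t-t'|=1$ and $\lambda(t)\le\lambda(t')$, then passing through $\vec G(t,\lambda(t'))$ gives $\|\vec y_t-\vec y_{t'}\|\le4\kappa\cdot6/\kappa+3=27$.

\emph{Predictions.} For $1\le i\le N$, let $k$ be the least integer with $2^k\ge i$. Predict $\vec y_{t|t-i}\coloneqq\vec G(t,\max\{2^k,\lambda(t)\})$. Since $\lambda_l(t)\le2^k$ for $l\le k$, this point depends only on $\vec G_k(t),\dots,\vec G_L(t)$, which are known at time $t-i$. By~\eqref{eq:lip}, its error is at most $4\kappa2^k\le\delta i$.

\emph{Collisions.} Suppose that~\eqref{eq:flat} holds at time $t$. Round every coordinate of every $\vec d_k(t)$ toward zero to a multiple of $\kappa/4$. The result is one of our sequences, and it satisfies $\|\vec G_k(t)-\vec x_t\|\le\kappa2^k/2$ for all $k$. For this obstacle $\lambda(t)=0$, and hence $\|\vec y_t-\vec x_t\|\le\kappa/2<r$.
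\end{proof}

Combining the two theorems determines how capacity depends on accuracy.

\begin{theorem}\label{thm:capacity}
Fix $r\ge2$, and write $m^\star=m^\star(N,\sR)$.
\begin{enumerate}
\item[(a)] If $\sR_i\sqrt{\log i}/i\to0$, then $m^\star=N^{1-o(1)}$. If $\sR_i\sqrt{\log i}/i\to\infty$, then $m^\star\le N^{o(1)}$.
\item[(b)] Let $\sR_i=\delta i$ with $0<\delta\le1$, and let $M\coloneqq\min\{\log N,\delta^{-2}\}$. For constants $c_1,C_1>0$ depending only on $r$,
\[
c_1M-C_1\le\log(1+m^\star)\le C_1M\log(2+\delta^2\log N).
\]
\item[(c)] If $\sum_k(\sR_{2^k}/2^k)^{1/2}<\infty$, then $m^\star=\Theta(N)$. This includes $\sR_i=O(i^\beta)$ for every $\beta<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:safety} with a constant reference and $\sigma=1$, and write $c_\eta\coloneqq1/(432K^2)$.

(a) In the first case, fix $\eta<1/3$. For large $N$, we have $\sR_i\le N^\eta$ when $i\le N^\eta$, and $\sR_i\le c_\eta i/\sqrt{\log N}$ when $N^\eta<i\le N$. Theorem~\ref{thm:safety}, with $r$ enlarged to $N^\eta$, gives $m^\star\ge\lfloor N^{1-3\eta}\rfloor$. Proposition~\ref{prop:rings}(b) gives the upper bound. In the second case, $\delta_N\coloneqq\min\{1,\min_{i\le N}\sR_i/i\}$ satisfies $\delta_N^2\log N\to\infty$. Theorem~\ref{thm:converse} then gives $\log(1+m^\star)=o(\log N)$.

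(b) The upper bound follows from Proposition~\ref{prop:rings}(b) if $\delta^2\log N\le1$, and from Theorem~\ref{thm:converse} otherwise. For the lower bound, use $\eta=1/2$ and the horizon $N'\coloneqq\min\{N,\lfloor\exp(c_{1/2}^2/\delta^2)\rfloor\}$. If $N'\ge N_0$, then $m^\star\ge\lfloor\sqrt{N'}/r^2\rfloor$. Otherwise $M$ is bounded by an absolute constant.

(c) The upper bound is Proposition~\ref{prop:rings}(b). The lower bound uses a simpler controller, given in Appendix~\ref{app:linear}.
\end{proof}

\section{Conclusions and Future Work}

The growth of the prediction error with the lead time determines how large a crowd a robot can evade. Below $i/\sqrt{\log i}$, an imperfect predictor achieves the same capacity exponent as a perfect one. Above this rate, no controller achieves a positive exponent. For linearly growing errors, feedback on successive predictions handles exponentially more obstacles than it takes to make the inflated constraints of conformal MPC infeasible.

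These are worst-case asymptotic results. The constants in Theorem~\ref{thm:safety} are far too large for direct deployment, and we report no experiments. The converse uses obstacles up to $27$ times faster than the robot, and we do not know whether the same threshold holds at equal speeds. It also remains open whether the logarithmic factor in Theorem~\ref{thm:capacity}(b) is necessary, and exactly which profiles give capacity $\Theta(N)$.

\appendix

\section{Proof of Theorem~\ref{thm:capacity}(c)}\label{app:linear}

\begin{proof}
In this appendix, $\ell_j\coloneqq4^j$ and $J$ is the largest integer with $4\ell_J\le N$, where $N\ge4$. Put
\[
\epsilon_j\coloneqq2\sR_{4^{j+2}},\qquad S\coloneqq\sum_{j\ge0}\sqrt{\epsilon_j/\ell_j}<\infty.
\]
Let $b_j\coloneqq\sqrt{\epsilon_j\ell_j}/(12S)$ for $j<J$, and let $b_J\coloneqq\ell_J/12>N/192$.

Let $\psi$ be a triangle wave of period $1$ and range $[-1,1]$ with $\psi(0)=0$, applied coordinatewise. The robot follows
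\[
\vec x_t=\vec x_0+\sum_{j=0}^J\xi_j(t),\qquad\xi_j(t)\coloneqq b_j\psi(\phi_j(t))\in\mathbb R^2.
\]
The phase $\phi_j$ vanishes on $[0,\ell_j]$. On $[k\ell_j,(k+1)\ell_j]$ with $k\ge1$, it increases linearly by an increment in $[0,1]^2$ that is chosen at time $(k-1)\ell_j$. The speed is at most $4\sqrt2\sum_jb_j/\ell_j\le4\sqrt2/6<1$.

Let $\mathbb P$ treat all increments not yet chosen as independent and uniform. At time $\tau-4\ell_j\ge0$, some complete level-$j$ interval before $\tau$ still has an unchosen increment. Thus $\xi_j(\tau)$ is then uniform on $[-b_j,b_j]^2$ and independent of the other levels. Let $\vec Z_k$ be further independent vectors, uniform on $[-b_k-\epsilon_k,b_k+\epsilon_k]^2$, and set
\[
\Pi_j\coloneqq\prod_{k<j}(1+\epsilon_k/b_k)^2\le\exp(24S^2).
\]

A threat $(o,\tau)$ with $\tau\ge N$ is \emph{active} at time $t$ if $0\le\tau-t\le4\ell_J$. It is in stage $j\ge1$ if $\ell_j<\tau-t\le4\ell_j$, and in stage $0$ if $0\le\tau-t\le4$. Its \emph{risk} in stage $j$ is
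\[
\Pi_j\,\mathbb P\Bigl[\Bigl\|\vec y^o_{\tau|\tau-4\ell_j}-\vec x_0-\sum_{k=j}^J\xi_k(\tau)-\sum_{k<j}\vec Z_k\Bigr\|\le r+\sR_4\Bigr].
\]
When the threat becomes active, $\xi_J(\tau)$ is uniform, so its risk is at most $p\coloneqq\Pi_J\pi(r+\sR_4)^2/(4b_J^2)$.

When the threat passes from stage $j$ to stage $j-1$, its prediction moves by at most $\sR_{4\ell_j}+\sR_{\ell_j}\le\epsilon_{j-1}$. At that moment $\xi_{j-1}(\tau)$ is uniform. Any translate of it by at most $\epsilon_{j-1}$ has density at most $(1+\epsilon_{j-1}/b_{j-1})^2$ times that of $\vec Z_{j-1}$. Hence a change of stage never increases the risk.

Let $\Psi_t$ be the sum of the risks of the active threats, weighted by $(1+1/N)^{\tau-t}$. Choosing an increment uniformly would preserve this sum in expectation. The controller can therefore choose each increment so that the sum does not increase. At most $m$ threats become active per step, each with weight at most $e$. Consequently,
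\[
\Psi_0\le emp,\qquad\Psi_{t+1}\le\frac N{N+1}\Psi_t+emp,
\]
and $\Psi_t\le e(N+1)mp$ for all $t$. Since $p=O(N^{-2})$, this bound is less than $1$ when $m\le cN$, for some $c>0$ depending only on $r$ and $\sR$. A collision at time $t\ge N$ would produce a threat of risk $1$ and weight $1$, which is impossible.
\end{proof}

\end{document}
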